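# ON THE MINIMAX COST OF COMBINING VARIATIONAL BAYES FITS IN GAUSSIAN REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

## Summary

The variational Akaike information criterion (VAIC) was proposed in the hope that it would compare complex Bayesian models as successfully as Akaike's criterion compares least squares fits. We study how far this is possible, by any method, for $n$ observations with independent Gaussian errors of known variance $\sigma^2$. Given $K$ arbitrary fits, we construct a weighted average whose total squared error risk exceeds that of the best fit by at most $\sigma^2\{(\sqrt{n/\pi}+3)\log K+5\sqrt n\}$. The bound holds for every mean vector, prior, variational family and optimisation algorithm, and the comparison is with fits to the full data. When $K\ge2$ and $\log K=o(\sqrt n)$ its order is optimal, and if also $K\to\infty$ then so is the constant $1/\sqrt\pi$. When $\log K$ is a large enough multiple of $\sqrt n$, no method comes within a prescribed factor of the best risk plus $o(n)$, even for mean field fits to a suitable sparse linear model. Finally, consider exact posteriors computed with a fixed working variance. If that variance exceeds $2\sigma^2$, the VAIC satisfies a dimension-free oracle inequality for the error of a posterior draw, under all priors. If it is below $2\sigma^2$, no method does.

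*Key words:* aggregation; Akaike weights; deviance information criterion; minimax regret; oracle inequality.

## 1. Introduction

Variational Bayes (VB) makes it cheap to fit many models to one dataset, and the analyst must then choose among the fits or combine them. You, Ormerod & Müller (2014) studied the VAIC for this purpose. It is the deviance information criterion of Spiegelhalter *et al.* (2002), evaluated at a variational posterior as in McGrory & Titterington (2007). For a linear model of fixed dimension with a Gaussian prior, they argued that it inherits the optimality of Akaike's criterion. They suggested using it for more complex models.

This raises the question of whether any criterion can perform nearly as well as the best candidate once the priors and approximations are unrestricted. Under a sparsity prior, for example, a VB fit can jump from one local optimum to another as the data change. The VAIC penalty, which depends only on the final approximation, does not register these jumps.

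Existing theory for variational criteria does not answer the question. Zhang & Yang (2024) and Li *et al.* (2025) treat regular models. Chérief-Abdellatif (2019) and Ohn & Lin (2024) allow general models, but compare with upper bounds derived from prior mass. Such bounds can be much larger than the actual risks of the candidates.

Comparisons with actual risks are known for special classes of fits. Leung & Barron (2006) obtained a remainder of order $\sigma^2\log K$ for projections. Dalalyan & Salmon (2012) and Bellec (2018) treated affine estimators, and Bellec & Zhang (2021) treated Lipschitz estimators. Baraud, Giraud & Huet (2014) allow arbitrary estimators, but charge each one for the dimension of an approximating linear space and for its distance to that space.

One can also split the data by adding noise (Nemirovski 2000; Oliveira, Lei & Tibshirani 2024). The benchmark then becomes the risk at a higher noise level, which may be quite different. Take $\sigma=1$ and the rule that returns $\mathbf 0$ when $\|\mathbf y\|^2\le n+\sqrt n\log n$, and $\mathbf y$ otherwise. Its risk at the origin tends to zero, but becomes of order $n$ under any fixed inflation of the variance.

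In this article we determine the minimax cost of combining arbitrary fits under Gaussian errors of known variance. Its order is $\sigma^2\min(n,\sqrt n\log K)$, and we find the exact constant when $1\ll\log K\ll\sqrt n$. The upper bound comes from an explicit algorithm that only refits the candidates to perturbed data. The lower bound applies to every procedure, and holds even when the candidates are exact posterior means. Thus the guarantees known for least squares fits cannot extend to general priors, however the criterion is corrected.

The algorithm combines two known devices: the randomised degrees of freedom of Breiman (1992) and Ye (1998), and the fixed share update of Herbster & Warmuth (1998). Analyses of such updates ordinarily control a cumulative loss. The new step is a change of measure that controls the risk at the final, unperturbed data. The $\sqrt n$ scale behind this step also occurs in sample amplification (Axelrod *et al.* 2020). Our lower bounds adapt random codes near channel capacity (Joseph & Barron 2012; Ingber, Zamir & Feder 2013).

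Section 2 describes the setting and the algorithm. Section 3 gives the matching bounds. Section 4 identifies when the VAIC itself has a dimension-free guarantee. Section 5 gives a sparse regression example, and Section 6 concludes. The propositions are proved in the Appendix.

## 2. Variational Bayes fits and their weights

Candidate $k$ consists of a working model $\mathbf y\mid\boldsymbol\beta\sim N(\mathbf X_k\boldsymbol\beta,s\mathbf I)$, a prior, and an algorithm that returns a distribution $q_k$. Write
$$
\delta_k(\mathbf y)=\mathbb E_{q_k}(\mathbf X_k\boldsymbol\beta),\qquad
V_k(\mathbf y)=\mathbb E_{q_k}\|\mathbf X_k\boldsymbol\beta-\delta_k(\mathbf y)\|^2 .
$$
If the working variance $s$ is fixed and common to the candidates then, up to an additive constant,
$$
\mathrm{VAIC}_k=\{\|\mathbf y-\delta_k(\mathbf y)\|^2+2V_k(\mathbf y)\}/s. \tag{1}
$$

Our main results use only the following assumptions.

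**A1.** $\mathbf y=\boldsymbol\theta+\sigma\boldsymbol\xi$, where $\boldsymbol\theta\in\mathbb R^n$ is arbitrary, $\boldsymbol\xi\sim N(\mathbf 0,\mathbf I_n)$ and $\sigma$ is known.

**A2.** The fits $\delta_1,\dots,\delta_K:\mathbb R^n\to\mathbb R^n$ are Borel measurable.

The candidates may therefore be nonlinear or misspecified, estimate their own hyperparameters, or stop at a local optimum. Define
$$
R(\boldsymbol\theta,\delta)=\mathbb E\|\delta(\mathbf y)-\boldsymbol\theta\|^2,\qquad
G_k(\boldsymbol\theta)=R(\boldsymbol\theta,\delta_k)+\mathbb EV_k(\mathbf y).
$$
Here $G_k$ is the risk of a draw from $q_k$. Expectations include any auxiliary randomisation.

Let $\tilde\delta_k(\mathbf z)$ be the projection of $\delta_k(\mathbf z)$ onto the ball of radius $3\sigma\sqrt n$ centred at $\mathbf z$. This alters a fit only when its residual sum of squares exceeds $9n\sigma^2$. Choose positive weights $\nu_1,\dots,\nu_K$ summing to one, and a rate $\eta\in(0,1]$. Put
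$$
T=\lceil441n^{3/2}\rceil,\qquad h=1/T,\qquad c=h\sqrt n/2 .
$$

**Algorithm 1: Weights for $K$ arbitrary fits.**

> *Initialise:* Draw $N$ uniformly from $\{0,\dots,T-1\}$, and independent $\boldsymbol\omega_1,\dots,\boldsymbol\omega_N\sim N(\mathbf 0,\mathbf I_n)$. Set $\mathbf y_0=\mathbf y$, $\mathbf y_j=\mathbf y_{j-1}+\sigma\sqrt h\,\boldsymbol\omega_j$ and $w_k=\nu_k$.
>
> *Cycle* for $j=N,N-1,\dots,1$, updating all $k$ together:
> $$
> C_k\leftarrow\frac{\|\mathbf y_j-\tilde\delta_k(\mathbf y_j)\|^2}{\sigma^2}+\frac{2\boldsymbol\omega_j^\top\tilde\delta_k(\mathbf y_j)}{\sigma\sqrt h},
> $$
> $$
> \tilde w_k\leftarrow\frac{w_ke^{-\eta hC_k/2}}{\sum_lw_le^{-\eta hC_l/2}},\qquad w_k\leftarrow(1-c)\tilde w_k+c\nu_k .
> $$
>
> *Return* $w_1,\dots,w_K$.

The score $C_k$ has the form of (1), with $V_k/s$ replaced by a randomised estimate of the degrees of freedom. The algorithm accumulates Akaike weights while the added noise is removed, and gradually forgets older scores.

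## 3. Main results

In all proofs we take $\sigma=1$. We write $\phi_v$ for the $N(\mathbf 0,v\mathbf I_n)$ density.

### 3.1. An oracle inequality for arbitrary fits

**Proposition 1.**

(a) *If $0<h\le1/(100\sqrt n)$, $\mathbf z\sim\phi_{1-h}$ and $U=\{\phi_1(\mathbf z)/\phi_{1-h}(\mathbf z)-1\}_+$, then*
$$
\mathbb EU\le\frac{h\sqrt{n/\pi}}{2(1-h)},\qquad\mathbb EU^2\le nh^2 .
$$

(b) *Under A1–A2, $R(\boldsymbol\theta,\tilde\delta_k)\le R(\boldsymbol\theta,\delta_k)+9\sigma^2/8$.*

**Theorem 1.** *Assume A1–A2, and put $r_k=(\sqrt{n/\pi}+3)\log(1/\nu_k)+5\sqrt n$. The following hold for every $n$ and $\boldsymbol\theta$.*

(a) *If $\eta=1$, the average $\bar\delta=\sum_kw_k\tilde\delta_k(\mathbf y)$ satisfies*
$$
R(\boldsymbol\theta,\bar\delta)\le\min_k\{R(\boldsymbol\theta,\delta_k)+\sigma^2r_k\}.
$$

(b) *If $\eta<1$ and a single model $\hat k$ is drawn with probabilities $w_k$, then*
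$$
\mathbb E\|\tilde\delta_{\hat k}(\mathbf y)-\boldsymbol\theta\|^2\le\frac1{1-\eta}\min_k\Big\{R(\boldsymbol\theta,\delta_k)+\frac{\sigma^2r_k}{\eta}\Big\}.
$$

**Proof.** We add one unobservable cycle to the algorithm, and bound its effect on $\log w_k$ from both sides.

Represent the data as $\mathbf y=\mathbf y_{-1}+\sqrt h\,\boldsymbol\omega_0$. Here $\mathbf y_{-1}\sim N(\boldsymbol\theta,(1-h)\mathbf I)$ and $\boldsymbol\omega_0\sim N(\mathbf 0,\mathbf I)$ are independent of each other and of the draws in Algorithm 1. Let $w$ be the output of the algorithm. Let $\tilde w$ and $w'$ be the two weight vectors produced by a further cycle with $j=0$. Then $w'$ is exactly the output of $N+1$ cycles on the data $\mathbf y_{-1}$, with perturbations $\boldsymbol\omega_0,\dots,\boldsymbol\omega_N$.

*Lower bound.* Put
$$
\mathbf u_l=\tilde\delta_l(\mathbf y)-\boldsymbol\theta,\quad
\bar{\mathbf u}=\sum_lw_l\mathbf u_l,\quad
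\mathbf v_l=\mathbf u_l-\bar{\mathbf u},\quad
D=\sum_lw_l\|\mathbf v_l\|^2 .
$$
Gaussian conditioning gives $\boldsymbol\omega_0=\sqrt h\,\boldsymbol\xi-\sqrt{1-h}\,\boldsymbol\zeta$, where $\boldsymbol\zeta$ is standard normal and independent of $(\mathbf y,w)$. Hence, up to terms not depending on $l$,
$$
-hC_l/2=-h\|\mathbf u_l\|^2/2+\sqrt{h(1-h)}\,\boldsymbol\zeta^\top\mathbf u_l .
$$
Substitute $\mathbf u_l=\bar{\mathbf u}+\mathbf v_l$ in the denominator of $\tilde w_k$, and apply Jensen's inequality in $\boldsymbol\zeta$. This gives
$$
\mathbb E\{\log(\tilde w_k/w_k)\mid\mathbf y,w\}\ge\frac{\eta h}2(\|\bar{\mathbf u}\|^2-\|\mathbf u_k\|^2)-\log\sum_lw_le^{-\eta ha_l},
$$
where $a_l=\bar{\mathbf u}^\top\mathbf v_l+(1-\eta)\|\mathbf v_l\|^2/2$.

The $w$-weighted mean of the $a_l$ is $(1-\eta)D/2$. The projected fits are within $6\sqrt n$ of one another, and $\|\bar{\mathbf u}\|\le\|\boldsymbol\xi\|+3\sqrt n$. The range of the $a_l$ is therefore at most $6\sqrt n\|\boldsymbol\xi\|+36n$, which has mean square at most $1764n^2$. Hoeffding's lemma and $441n^2h\le\sqrt n$ yield
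$$
\mathbb E\log(\tilde w_k/w_k)\ge\frac{\eta h}2\Big\{\mathbb E\|\bar{\mathbf u}\|^2+(1-\eta)\mathbb ED-\mathbb E\|\mathbf u_k\|^2-\sqrt n\Big\}. \tag{2}
$$

*Upper bound.* Put $\ell=\log(1/\nu_k)$, $S=-\log w_k$ and $S'=-\log w_k'$. Both $S$ and $S'$ lie in $[0,\ell-\log c]$. Since $\tilde w_k/w_k'=(1-ce^{S'-\ell})/(1-c)$,
$$
\log(\tilde w_k/w_k)\le S-S'-ce^{S'-\ell}-\log(1-c). \tag{3}
$$

Let $s_j(\mathbf z)$ be the expected negative logarithm of the $k$th weight when the algorithm is run for $j$ cycles on data $\mathbf z$. Then $s_0=\ell$ and $s_T\ge0$. With $\Lambda=\phi_1(\mathbf y_{-1}-\boldsymbol\theta)/\phi_{1-h}(\mathbf y_{-1}-\boldsymbol\theta)$,
$$
\mathbb ES=\frac1T\sum_{j=0}^{T-1}\mathbb Es_j(\mathbf y)\le h\ell+\frac1T\sum_{j=1}^{T}\mathbb Es_j(\mathbf y)=h\ell+\mathbb E(\Lambda S').
$$
The last equality changes measure from $\mathbf y$ to $\mathbf y_{-1}$ and uses the description of $w'$ above.

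Put $U=(\Lambda-1)_+$. Because $e^t\ge t^2$ for $t\ge0$, we have $Ut-ce^t\le U^2/(4c)$ for every real $t$. Apply this with $t=S'-\ell$. As $S'\ge0$, (3) and Proposition 1(a) give
$$
\begin{aligned}
\mathbb E\log(\tilde w_k/w_k)&\le(h+\mathbb EU)\ell+\frac{\mathbb EU^2}{4c}-\log(1-c)\\
&\le\frac h2\big\{(\sqrt{n/\pi}+3)\ell+2.01\sqrt n\big\}.
\end{aligned} \tag{4}
$$

Combining (2), (4) and Proposition 1(b), we obtain for every $k$
$$
\mathbb E\|\bar{\mathbf u}\|^2+(1-\eta)\mathbb ED\le R(\boldsymbol\theta,\delta_k)+r_k/\eta .
$$
Part (a) is the case $\eta=1$. Part (b) follows because the selected fit has risk $\mathbb E\|\bar{\mathbf u}\|^2+\mathbb ED$. ∎

The rate is retained if the variance is specified only to relative accuracy $n^{-1/2}$.

**Result 1.** *Suppose that Algorithm 1 uses $\sigma^2$, but the true error variance is $v\sigma^2$ for a nonrandom $v\in[1/2,3/2]$. Then Theorem 1(a) holds with $r_k$ replaced by*
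$$
(v^{-1}\sqrt{n/\pi}+3)\log(1/\nu_k)+A_0(\sqrt n+n|v-1|),
$$
*where $A_0$ is an absolute constant.*

**Proof.** Let $\mathbf e=\mathbf y-\boldsymbol\theta$, and give $\mathbf y_{-1}$ variance $v-h$. Now $\boldsymbol\omega_0=\sqrt h\,\mathbf e/v-\sqrt{1-h/v}\,\boldsymbol\zeta$. Thus (2) holds with the $\mathbf u_l$ centred at $\boldsymbol\theta+(1-1/v)\mathbf e$, and with $O(\sqrt n)$ as its last term. Recentring at $\boldsymbol\theta$ changes $\|\bar{\mathbf u}\|^2-\|\mathbf u_k\|^2$ by at most $12\sqrt n\,|1-1/v|\,\|\mathbf e\|$. In (4), apply Proposition 1(a) with $h/v$ in place of $h$. Projection still costs $O(1)$, by the proof of Proposition 1(b) with threshold $6n$ in place of $9n$. ∎

### 3.2. Optimality

The lower bound measures the value of being told which prior generated the mean. The following identity is a form of the relation between information and mean square error (Guo, Shamai & Verdú 2005).

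**Proposition 2.** *Let $W$ be uniform on $\{1,\dots,K\}$, let $\boldsymbol\theta\mid W=k$ have a finitely supported law $\Pi_k$, and let $\mathbf y=\boldsymbol\theta+\boldsymbol\xi$ with independent standard normal noise. Let $\delta_k$ be the posterior mean under $\Pi_k$. Put $p_k(\mathbf y)=P(W=k\mid\mathbf y)$ and $S=-\log p_W(\mathbf y)$. Then $\mathbb Ee^S=K$, and*
$$
\mathbb E\|\mathbb E(\boldsymbol\theta\mid\mathbf y)-\boldsymbol\theta\|^2-\mathbb E\|\delta_W(\mathbf y)-\boldsymbol\theta\|^2=\mathbb E\{(\|\boldsymbol\xi\|^2-n)S\}. \tag{5}
$$

**Theorem 2.** *Assume A1, and let $K=K_n\ge2$ satisfy $\log K=o(\sqrt n)$. There are finitely supported priors $\Pi_1,\dots,\Pi_K$ whose exact posterior means satisfy*
$$
\inf_\delta\sup_{\boldsymbol\theta}\Big\{R(\boldsymbol\theta,\delta)-\min_kR(\boldsymbol\theta,\delta_k)\Big\}\ge\{1-o(1)\}\,\sigma^2\sqrt{n/\pi}\,\log K .
$$
*The infimum is over all estimators, including randomised ones.*

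Each candidate here is a linear model with one active column, the columns being the support points of its prior.

**Proof.** For any choice of priors, averaging over $(W,\boldsymbol\theta)$ shows that the left side is at least (5). It therefore suffices to bound the expectation of (5) from below for random priors.

Let each $\Pi_k$ be uniform on $M$ points. Draw all $KM$ points independently and uniformly from a cube $Q$ of volume $M(2\pi e)^{n/2}$. Take $M=M_n\to\infty$ so large that, with probability tending to one, the ball of radius $2\sqrt n$ about $\mathbf y$ lies in $Q$.

Put $a(\mathbf z)=\exp\{-(\|\mathbf z\|^2-n)/2\}$. Let $B_k$ be the sum of $a(\mathbf y-\boldsymbol\theta')$ over the support points $\boldsymbol\theta'\ne\boldsymbol\theta$ of $\Pi_k$, and let $\bar B=K^{-1}\sum_kB_k$. Then
$$
S=\log\frac{a(\boldsymbol\xi)+K\bar B}{a(\boldsymbol\xi)+B_W}. \tag{6}
$$
Given the index of the true point, the other points are independent of $\mathbf y$. For any such point and any interval $I$,
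$$
\mathbb E\big[a(\mathbf y-\boldsymbol\theta')1\{\|\mathbf y-\boldsymbol\theta'\|^2-n\in I\}\mid\mathbf y\big]
=\frac1MP(\|\boldsymbol\xi'\|^2-n\in I,\ \mathbf y-\boldsymbol\xi'\in Q\mid\mathbf y),
$$
where $\boldsymbol\xi'$ is an independent standard normal vector. In particular $\mathbb E\bar B\le1$.

Put $t=n^{1/4}$, and divide each $B_k$ into three parts according to the value of $\|\mathbf y-\boldsymbol\theta'\|^2-n$.

- Values above $t$ contribute a sum with conditional mean $1/2+o_p(1)$. Its conditional variance is at most $e^{-t/2}$, since each term is at most $e^{-t/2}$. The same bounds hold for the average over $k$.
- Values in $[-t,t]$ contribute a sum with mean $o(1)$.
- The expected number of points with a value below $-t$ is at most $e^{-t/2}$, since each contributes at least $e^{t/2}$.

It follows that
$$
B_W=\tfrac12+o_p(1),\qquad\bar B\ge\tfrac12-o_p(1),\qquad\bar B=O_p(1).
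$$

Let $Z=(\|\boldsymbol\xi\|^2-n)/\sqrt{2n}$, so that $a(\boldsymbol\xi)=\exp(-Z\sqrt{n/2})$. Fix $\epsilon>0$. On $\{Z>\epsilon\}$, (6) gives $S\ge\log K-o_p(1)$. On $\{Z<-\epsilon\}$ it gives $0\le S\le K\bar B/a(\boldsymbol\xi)=o_p(1)$, because $\log K=o(\sqrt n)$. Since $Z$ is asymptotically standard normal,
$$
(Z_+-ZS/\log K)_+\to0\quad\text{in probability}.
$$
The bound $P(S>\log K+x)\le e^{-x}$ shows that $S/\log K$ has bounded fourth moments, as does $Z$. The convergence therefore also holds in mean. Hence the expectation of (5) is at least
$$
\sqrt{2n}\,\log K\,\{\mathbb EZ_+-o(1)\}=\{1-o(1)\}\sqrt{n/\pi}\,\log K .\qquad∎
$$

Let $\rho(n,K)$ be the minimax regret, that is, the supremum of the left side in Theorem 2 over all fits satisfying A2. Mean vectors at which every candidate has infinite risk are ignored.

**Result 2.** *Assume A1. For all large $n$, uniformly in $K\ge2$,*
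$$
\rho(n,K)\asymp\sigma^2\min(n,\sqrt n\log K).
$$
*If $K\to\infty$ and $\log K=o(\sqrt n)$, then $\rho(n,K)\sim\sigma^2\sqrt{n/\pi}\,\log K$.*

**Proof.** The upper bounds follow from Theorem 1 with $\nu_k=1/K$, and from the estimator $\delta(\mathbf y)=\mathbf y$. Theorem 2 then gives the second assertion.

Theorem 2 applies along every sequence with $\log K=o(\sqrt n)$. So there is $t_0>0$ such that $\rho(n,K)\ge\frac12\sqrt{n/\pi}\log K$ for all large $n$ and all $K\ge2$ with $\log K\le t_0\sqrt n$, since otherwise one could extract a sequence contradicting that theorem. Monotonicity of $\rho$ in $K$ covers larger $K$. ∎

## 4. The variational Akaike information criterion

Suppose now that each $q_k$ is the exact posterior under an arbitrary proper prior and a fixed working variance $s=\sigma^2/\alpha$. This is the optimal factor $q(\boldsymbol\beta)$ in the scheme of You *et al.* (2014) when the expected noise precision is held at $1/s$. We show that $s=2\sigma^2$ is the exact boundary for a dimension-free guarantee.

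The same temperature appears in the analysis of exponential weights by Leung & Barron (2006). The next inequality, which has no prior mass term, is related to the localised bounds of Catoni (2007).

**Proposition 3.** *Assume A1 with $\sigma=1$. Let $q$ be such a posterior with $0<\alpha\le1$, and put $\mathbf u=\mathbf X\boldsymbol\beta-\boldsymbol\theta$. For every $\lambda>0$,*
$$
\mathbb E\,\mathbb E_q\exp\{\lambda\boldsymbol\xi^\top\mathbf u-\lambda(\alpha+\lambda/2)\|\mathbf u\|^2\}\le1 .
$$

**Theorem 3.** *Assume A1, and let the $q_k$ be exact posteriors with working variance $\sigma^2/\alpha$.*

(a) *If $0<\alpha<1/2$ and $\hat k$ minimises (1), then for all proper priors and all $\boldsymbol\theta$,*
$$
\mathbb E\{\|\delta_{\hat k}-\boldsymbol\theta\|^2+V_{\hat k}\}\le\frac4{1-2\alpha}\min_kG_k(\boldsymbol\theta)+\frac{8\sigma^2\log K}{(1-2\alpha)^2}.
$$

(b) *If $\alpha>1/2$, there are pairs of priors and finite sets $\Theta_n\subset\mathbb R^n$ such that, as $n\to\infty$,*
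$$
\max_{\boldsymbol\theta\in\Theta_n}\min_{k=1,2}G_k(\boldsymbol\theta)\to0,\qquad
\inf_\delta\max_{\boldsymbol\theta\in\Theta_n}R(\boldsymbol\theta,\delta)\to\infty .
$$

**Proof.** (a) Put $\lambda=(1-2\alpha)/2$, $Q_k=\|\delta_k-\boldsymbol\theta\|^2+V_k$ and
$$
H_k=\lambda\boldsymbol\xi^\top(\delta_k-\boldsymbol\theta)-\lambda(\alpha+\lambda/2)Q_k .
$$
Proposition 3 and Jensen's inequality give $\mathbb Ee^{H_k}\le1$, so $\mathbb E\max_kH_k\le\log K$. The index $\hat k$ minimises
$$
F_k=\|\mathbf y-\delta_k\|^2+2V_k-\|\boldsymbol\xi\|^2=Q_k+V_k-2\boldsymbol\xi^\top(\delta_k-\boldsymbol\theta),
$$
and $F_k\ge\lambda Q_k-2H_k/\lambda$.

Each $\delta_k$ is the gradient of a convex function of $\mathbf y$, namely a scaled log-Laplace transform. Thus $\boldsymbol\xi^\top\{\delta_k(\boldsymbol\theta+\boldsymbol\xi)-\delta_k(\boldsymbol\theta-\boldsymbol\xi)\}\ge0$. If $G_k<\infty$, symmetry gives $\mathbb E\boldsymbol\xi^\top(\delta_k-\boldsymbol\theta)\ge0$, and so $\mathbb EF_k\le2G_k$. Consequently $\lambda\mathbb EQ_{\hat k}\le2G_k+2\lambda^{-1}\log K$, which is the claim.

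(b) Let $\Phi$ be the standard normal distribution function. Choose $b=b_n\to\infty$ with $n\Phi(-b)=b^{-7/4}$, and let $\Theta_n=\{-b,b\}^n$. The two priors are uniform on the vectors with an even and an odd number of negative entries.

Under the uniform prior on $\Theta_n$, the posterior mean of a coordinate has the wrong sign with probability $\Phi(-b)$. The Bayes risk is therefore at least $nb^2\Phi(-b)=b^{1/4}\to\infty$.

Now fix $\boldsymbol\theta\in\Theta_n$ and use the prior with the correct parity. Changing two signs preserves parity. Hence the posterior probability that two given coordinates are both wrong is at most $\min(1,e^{\alpha Y})$, where $Y\sim N(-4b^2,8b^2)$ is the log-likelihood ratio for changing both. The density of $Y$ at $x$ is at most $e^{-b^2-x/2}/(4b\sqrt\pi)$. Since $\alpha>1/2$,
$$
\mathbb E\min(1,e^{\alpha Y})=O(b^{-1}e^{-b^2})=O\{b\,\Phi(-b)^2\}.
$$
The number $m$ of wrong coordinates in a posterior draw is even, so $m\le m(m-1)$. Summing over pairs gives $G_k=4b^2\mathbb Em=O\{b^3n^2\Phi(-b)^2\}=O(b^{-1/2})$, uniformly in $\boldsymbol\theta$. ∎

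Part (a) does not conflict with Theorem 2. It allows a leading constant, and inflating the working variance changes the candidates and their risks.

## 5. A sparse regression example

If $\log K=o(\sqrt n)$, Theorem 1(b) selects a fit whose risk is at most $C\min_kR(\boldsymbol\theta,\delta_k)+o(n)\sigma^2$, for any fixed $C>1$. We now show that the scale $\sqrt n$ is sharp for every $C$, using a design with polynomially many columns.

Divide the columns of $\mathbf X$ into $L$ groups of size $M$. Suppose that $\boldsymbol\beta$ has one entry equal to one in each group, and zeros elsewhere. A candidate specifies the active column in each of the first $J$ groups, and puts independent uniform priors on the remaining active columns. Thus $K=M^J$.

Take $s=\sigma^2$. Let $q_k$ be a global minimiser of the Kullback–Leibler divergence to the posterior, among distributions that factorise over groups. This is a factorisation over single effects, as in Wang *et al.* (2020).

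**Proposition 4.** *Fix $\tau\ge1$. For large $n$, put $L=\lfloor n/(2^{15}\log n)\rfloor$ and $J=\lceil320\tau L/\sqrt n\rceil$, and choose an integer $M$ with*
$$
2\tau\sqrt n\le L\log M-\tfrac n2\log2\le3\tau\sqrt n .
$$
*Let $\mathbf X$ have independent $N(0,1/L)$ entries. Independently, let $\boldsymbol\beta$ be uniform on its $M^L$ values, and let $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\xi$. Let $\Omega$ be the sum of $\phi_1(\mathbf y-\mathbf X\boldsymbol\beta')/\phi_1(\boldsymbol\xi)$ over all $\boldsymbol\beta'$ that differ from $\boldsymbol\beta$ in between $1$ and $L-J$ groups. Then*

(a) $\mathbb E\min(1,\Omega)\le2e^{-\tau^2/4}+o(1)$;

(b) $\mathbb E\|\mathbb E(\mathbf X\boldsymbol\beta\mid\mathbf X,\mathbf y)-\mathbf X\boldsymbol\beta\|^2\ge\{1-2e^{-\tau^2/4}-o(1)\}\,n/16$.

**Theorem 4.** *Assume A1. For every $C\ge1$ there is $t<\infty$ such that, for all large $n$, some problem of the above form has at most $n^{A_1}$ columns and $\log K\le t\sqrt n$, and satisfies*
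$$
\inf_\delta\sup_{\boldsymbol\theta}\Big\{R(\boldsymbol\theta,\delta)-C\min_kG_k(\boldsymbol\theta)\Big\}\ge\frac{n\sigma^2}{32}.
$$
*Here $A_1$ is an absolute constant. The inequality remains true with $R(\boldsymbol\theta,\delta_k)$ in place of $G_k(\boldsymbol\theta)$.*

**Proof.** Use the random design of Proposition 4. It has $\log(LM)=O(\log n)$, with an absolute constant for large $n$, and $\log K=O(\tau\sqrt n)$.

The candidate $k$ that contains the true $\boldsymbol\beta$ gives it posterior probability at least $1/(1+\Omega)$. The variational family contains the point mass at $\boldsymbol\beta$, so the divergence of $q_k$ from that posterior is at most $\log(1+\Omega)$. By Pinsker's inequality, the mass that $q_k$ puts elsewhere is at most
$$
\min(1,\Omega+\sqrt{\Omega/2})\le2\sqrt{\min(1,\Omega)}.
$$

Let $\Delta$ be the diameter of the set of possible mean vectors. For large $n$ there are at most $e^n$ of them, each with a $\chi^2_n$ squared norm. A union bound gives $\mathbb E\Delta^4\le A_2^2n^2$ for an absolute constant $A_2$. By the Cauchy–Schwarz inequality,
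$$
\mathbb E\min_kG_k(\mathbf X\boldsymbol\beta)\le2A_2n\{2e^{-\tau^2/4}+o(1)\}^{1/2}.
$$
For sufficiently large $\tau$, the bound in Proposition 4(b) exceeds $C$ times this quantity by at least $n/32$. The same gap then holds for some fixed $\mathbf X$, and averaging over $\boldsymbol\beta$ proves the inequality. The last assertion follows from $R(\boldsymbol\theta,\delta_k)\le G_k(\boldsymbol\theta)$. ∎

## 6. Conclusions

Under Gaussian errors of known variance, any finite collection of VB fits can be combined with a guarantee relative to their actual full-data risks. No condition is needed on the priors, the variational families or the convergence of the fitting algorithms. The minimax cost has order $\sigma^2\min(n,\sqrt n\log K)$, compared with $\sigma^2\log K$ for least squares fits. The larger cost is already incurred by exact Bayes estimators, so it is not an artefact of the variational approximation. For exact posteriors with a working variance above $2\sigma^2$, the VAIC recovers a logarithmic remainder, at the price of a leading constant and a comparison with posterior draws.

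These are worst-case results. The lower bounds use priors placed near a recovery threshold, and smaller remainders remain possible for restricted classes of fits. Algorithm 1 needs $O(n^{3/2})$ refits of each candidate, a number we have not tried to minimise. We have not determined the optimal remainder when $K$ is fixed and a leading constant above one is allowed, nor treated the boundary case $\alpha=1/2$.

## Appendix: Proofs

**Proof of Proposition 1.** Let $\chi\sim\chi^2_n$. Integration by parts and Stirling's lower bound give
$$
\mathbb E(\chi-n)_+=\frac{n(n/2)^{n/2}e^{-n/2}}{\Gamma(n/2+1)}\le\sqrt{n/\pi}.
$$
Since $\partial_v\phi_v(\mathbf z)=\phi_v(\mathbf z)(\|\mathbf z\|^2/v-n)/(2v)$,
$$
\mathbb EU=\int(\phi_1-\phi_{1-h})_+\le\int_{1-h}^1\frac{\mathbb E(\chi-n)_+}{2v}\,dv\le\frac{h\sqrt{n/\pi}}{2(1-h)}.
$$
Also
$$
\mathbb EU^2\le\int\frac{\phi_1^2}{\phi_{1-h}}-1=\Big(1+\frac{h^2}{1-2h}\Big)^{n/2}-1\le nh^2 .
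$$

For (b), put $\chi=\|\boldsymbol\xi\|^2$. If $\chi\le9n$, the ball contains $\boldsymbol\theta$ and projection cannot increase the loss. If $\chi>9n$, the projected fit has loss at most $4\chi\le9(\chi-n)^2/(16n)$. The last expression has mean $9/8$. ∎

**Proof of Proposition 2.** Conditioning on $\mathbf y$ gives $\mathbb E\{1/p_W(\mathbf y)\}=K$.

Write $\hat{\boldsymbol\theta}=\mathbb E(\boldsymbol\theta\mid\mathbf y)$. Differentiating the Gaussian mixture densities gives $\nabla_{\mathbf y}S=\hat{\boldsymbol\theta}-\delta_W$, which is bounded. Gaussian integration by parts, followed by conditioning on $(\mathbf y,W)$, yields
$$
\mathbb E\{(\|\boldsymbol\xi\|^2-n)S\}=\mathbb E\,\boldsymbol\xi^\top(\hat{\boldsymbol\theta}-\delta_W)=\mathbb E(\mathbf y-\delta_W)^\top(\hat{\boldsymbol\theta}-\delta_W).
$$
Since $\mathbb E(\delta_W\mid\mathbf y)=\hat{\boldsymbol\theta}$, this equals $\mathbb E\|\hat{\boldsymbol\theta}-\delta_W\|^2$. By orthogonality, so does the left side of (5). ∎

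**Proof of Proposition 3.** Let $\mu$ be the prior law of $\mathbf u$ multiplied by $\exp\{-\alpha(1-\alpha)\|\mathbf u\|^2/2\}$, and put
$$
Z_b(\mathbf z)=\int\exp(b\,\mathbf z^\top\mathbf u-b^2\|\mathbf u\|^2/2)\,\mu(d\mathbf u).
$$
This is finite and positive. The expectation to be bounded is $\mathbb E\{Z_b(\boldsymbol\xi)/Z_\alpha(\boldsymbol\xi)\}$ with $b=\alpha+\lambda$.

Let $\boldsymbol\xi'$ be a standard normal vector, jointly Gaussian with $\boldsymbol\xi$, with cross-covariance $r\mathbf I$ where $r^2=\alpha/b$. Gaussian integration gives
$$
\mathbb E\{Z_b(\boldsymbol\xi)\mid\boldsymbol\xi'\}=Z_{rb}(\boldsymbol\xi'),\qquad
\mathbb E\{Z_{rb}(\boldsymbol\xi')\mid\boldsymbol\xi\}=Z_\alpha(\boldsymbol\xi).
$$
Jensen's inequality for $x\mapsto1/x$ now shows that
$$
\mathbb E\frac{Z_b(\boldsymbol\xi)}{Z_\alpha(\boldsymbol\xi)}\le\mathbb E\frac{Z_b(\boldsymbol\xi)}{Z_{rb}(\boldsymbol\xi')}=1.\qquad∎
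$$

**Proof of Proposition 4.** A suitable $M$ exists because, in the relevant range, consecutive values of $L\log M$ differ by at most $L/M=o(1)$.

Condition on $\boldsymbol\beta$. For a set $D$ of groups, write $x=|D|/L$, let $\mathbf z_D$ be the sum of the true columns in those groups, and put
$$
b_D=\frac{\|\boldsymbol\xi+\mathbf z_D\|^2}{2(1+x)}.
$$
Suppose $D\subsetneq D'$, with proportions $x$ and $x'=x+z$. Then $b_{D'}-b_D$ is a sum of $n$ independent copies of $\{z/(1+x')\}^{1/2}g_1g_2$, where $g_1,g_2$ are independent standard normal variables. For $|\lambda|\le1$ its moment generating function is $\{1-\lambda^2z/(1+x')\}^{-n/2}\le e^{n\lambda^2z}$. Hence
$$
P(|b_{D'}-b_D|>\epsilon nz)\le2e^{-n\epsilon^2z/4},\qquad0<\epsilon\le2 .
$$

Let $F$ be the set of all groups. Let $\mathcal E$ be the event that $|b_F-b_\emptyset|\le\tau\sqrt n$ and that, for every $D$,
$$
|b_D-b_\emptyset|\le nx/64,\qquad|b_F-b_D|\le n(1-x)/64 .
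$$
A union bound gives
$$
P(\mathcal E^c)\le2e^{-\tau^2/4}+4\{(1+n^{-2})^L-1\}=2e^{-\tau^2/4}+o(1).
$$

(a) Let $\Omega_D$ be the sum of the likelihood ratios over those $\boldsymbol\beta'$ that differ from $\boldsymbol\beta$ exactly on $D$. Given $\boldsymbol\xi$ and the true columns, which determine $\mathcal E$, its mean is at most
$$
M^{|D|}\frac{\phi_{1+x}(\boldsymbol\xi+\mathbf z_D)}{\phi_1(\boldsymbol\xi)}
=\exp\Big\{xL\log M-\frac n2\log(1+x)-(b_D-b_\emptyset)\Big\}. \tag{7}
$$
Strong concavity gives $\frac12\log(1+x)-\frac x2\log2\ge x(1-x)/16$. On $\mathcal E$, considering $x\le1/2$ and $x>1/2$ separately gives
$$
|b_D-b_\emptyset|\le nx(1-x)/32+2\tau x\sqrt n .
$$
So for $1\le|D|\le L-J$, the exponent in (7) is at most
$$
-\frac{nx(1-x)}{32}+5\tau x\sqrt n\le-\frac{nx(1-x)}{64}\le-\frac{n\min(x,1-x)}{128}.
$$
Summing over $D$ gives $\mathbb E(\Omega1_{\mathcal E})\le2\{(1+e^{-n/(128L)})^L-1\}=o(1)$, which proves (a).

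(b) Return to uniform $\boldsymbol\beta$, and let $m$ be the density of $\mathbf y$ given $\mathbf X$. Then $P\{m(\mathbf y)<\phi_2(\mathbf y)/n\}\le1/n$. Outside this event, and on $\mathcal E$, the sum of all $M^L$ likelihood ratios is
$$
M^L\frac{m(\mathbf y)}{\phi_1(\boldsymbol\xi)}\ge\frac1n\exp\Big\{L\log M-\frac n2\log2-(b_F-b_\emptyset)\Big\}\ge\frac{e^{\tau\sqrt n}}n .
$$
Vectors differing from $\boldsymbol\beta$ in at most $L-J$ groups contribute only $1+\Omega$ to this sum. A posterior draw $\boldsymbol\beta'$ therefore differs from $\boldsymbol\beta$ in more than $L-J\ge L/2$ groups, with probability at least $P(\mathcal E)-o(1)$.

For each fixed such pair, $\|\mathbf X(\boldsymbol\beta'-\boldsymbol\beta)\|^2$ is stochastically at least $\chi_n^2$. Moreover,
$$
M^LP(\chi_n^2\le n/8)\le M^L(e/8)^{n/2}=o(1).
$$
Hence the posterior draw satisfies $\mathbb E\|\mathbf X(\boldsymbol\beta'-\boldsymbol\beta)\|^2\ge\{P(\mathcal E)-o(1)\}\,n/8$. This expectation is twice the Bayes risk in (b). ∎

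## References

Axelrod, B., Garg, S., Sharan, V. & Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *Proc. Mach. Learn. Res.* **119**, 442–451.

Baraud, Y., Giraud, C. & Huet, S. (2014). Estimator selection in the Gaussian setting. *Ann. Inst. H. Poincaré Probab. Statist.* **50**, 1092–1119.

Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46**, 30–59.

Bellec, P.C. & Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864–1903.

Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.* **87**, 738–754.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification.* Beachwood, OH: Institute of Mathematical Statistics.

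Chérief-Abdellatif, B.-E. (2019). Consistency of ELBO maximization for model selection. *Proc. Mach. Learn. Res.* **96**, 11–31.

Dalalyan, A.S. & Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* **40**, 2327–2355.

Guo, D., Shamai, S. & Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51**, 1261–1282.

Herbster, M. & Warmuth, M.K. (1998). Tracking the best expert. *Mach. Learn.* **32**, 151–178.

Ingber, A., Zamir, R. & Feder, M. (2013). Finite-dimensional infinite constellations. *IEEE Trans. Inform. Theory* **59**, 1630–1656.

Joseph, A. & Barron, A.R. (2012). Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inform. Theory* **58**, 2541–2557.

Leung, G. & Barron, A.R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52**, 3396–3410.

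Li, Y. *et al.* (2025). Comparing misspecified models with big data: a variational Bayesian perspective. arXiv:2507.00763.

McGrory, C.A. & Titterington, D.M. (2007). Variational approximations in Bayesian model selection for finite mixture distributions. *Comput. Statist. Data Anal.* **51**, 5352–5367.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics **1738**. Berlin: Springer.

Ohn, I. & Lin, L. (2024). Adaptive variational Bayes: optimality, computation and applications. *Ann. Statist.* **52**, 335–363.

Oliveira, N.L., Lei, J. & Tibshirani, R.J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electron. J. Stat.* **18**.

Spiegelhalter, D.J., Best, N.G., Carlin, B.P. & van der Linde, A. (2002). Bayesian measures of model complexity and fit. *J. R. Stat. Soc. Ser. B* **64**, 583–639.

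Wang, G., Sarkar, A., Carbonetto, P. & Stephens, M. (2020). A simple new approach to variable selection in regression, with application to genetic fine mapping. *J. R. Stat. Soc. Ser. B* **82**, 1273–1300.

Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.* **93**, 120–131.

You, C., Ormerod, J.T. & Müller, S. (2014). On variational Bayes estimation and variational information criteria for linear regression models. *Aust. N. Z. J. Stat.* **56**, 73–87.

Zhang, Y. & Yang, Y. (2024). Bayesian model selection via mean-field variational approximation. *J. R. Stat. Soc. Ser. B* **86**, 742–770.
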